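\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\EU}{\mathrm{EU}}
\newcommand{\AU}{\mathrm{AU}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Bern}{\mathrm{Bern}}

\title{Irreducible Epistemic Uncertainty Has a Shorter Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Young (2026) proved that the mutual-information measure of epistemic
uncertainty conflicts with its definition as the part that more training data
removes, and quantified the conflict by bounding how fast the measure decays
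under different sampling mechanisms. We simplify the proofs of both forms of
this result. The conflict already occurs on a probability space with two
outcomes, where the training set is a constant. The quantitative form follows
from the concavity of one function and the inequality
$\log(1+t)\le\sqrt t$. A single short argument covers noiseless labels, noisy
labels, probes at the query and partial overlap, which were previously treated
separately. It also doubles the lower bounds, making their prefactor optimal,
and limits what each individual sample can remove.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Epistemic uncertainty is commonly described as the uncertainty that enough data
would eliminate \citep{kendall,hullermeier}. It is commonly computed as the
conditional mutual information between a latent variable and the label to be
predicted \citep{depeweg}. The main result of \citet[Section~4]{young} is that
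the description and the computation disagree when ``data'' means further draws
from the training distribution. The result has a qualitative form (Theorems~1
and~3 of that paper, on non-partition and inconsistency) and a quantitative
form (Theorem~2 and Corollary~2, on exchange rates).

The qualitative form needs very little. Take a fair bit $J$, give the input
$X\in\{0,1\}$ the label $Y=XJ$, train at $X=0$ and predict at $X=1$. Every
training example is $(0,0)$, and the label to be predicted is $J$. The measure
therefore stays at one bit however long we train.

The work lies in the quantitative form. Young analyses the posterior after a
whole batch of probes, compares the measure with a testing error, compares that
error with a Bhattacharyya coefficient, and then averages over a random number
of probes. We ask instead what the next sample can do. If labels at the query
are flipped with probability $\varepsilon$, and the sample lands there with
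probability $\eta$, it removes at most the fraction $\eta(1-2\varepsilon)^2$ of
the remaining epistemic uncertainty. Setting $\eta=0$ gives irreducibility, and
multiplying over samples gives all the lower bounds.

\textbf{Contributions.}
\begin{enumerate}
\item \textbf{A two-outcome proof of inconsistency}
(Section~\ref{sec:two}). The training data is constant, so no argument about
its law is needed.
\item \textbf{One proof for all the rates} (Section~\ref{sec:rates}).
Theorem~\ref{thm:rates} gives Young's non-partition theorem, exchange rates and
overlap bounds by substitution, on the original construction and for the full
range of parameters. The lower bounds improve by a factor of two.
\end{enumerate}

The inconsistency, the notion of an acquisition class and the two-region
construction are Young's, and our two-outcome example is that construction with
its coin flips deleted. The information-theoretic tools are classical and are
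credited below. What we add is the shorter route. The proofs assume only the
basic properties of entropy and Jensen's inequality.

\section{Related Work}
\label{sec:related}

\textbf{The inconsistency.} The closest work is \citet{young}, and we know of no
later proof of its theorem. That paper credits \citet{baan} with the informal
point that the source of an uncertainty and its reducibility are different
questions.

\textbf{The effect of one sample.} The epistemic measure is the log-loss minimum
excess risk of \citet{xu}, which is non-increasing in the sample size for
conditionally i.i.d.\ data. Its decrease at one step is the conditional mutual
information between the new sample and the target. That quantity underlies the
acquisition rule of \citet{bickford} and the sensitivity analysis of
\citet{futami}.

\textbf{Strong data processing.} A binary symmetric channel contracts mutual
information by the factor $(1-2\varepsilon)^2$ \citep{ahlswede,evans}. We prove
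the case we need by a standard second-derivative argument; for other short
treatments see \citet{pippenger} and \citet[Appendix~B]{pauwels}. Applying such
a contraction to one observation at a time is the method of \citet{evans}, as
formulated by \citet[Theorem~5 and Corollary~6]{polyanskiy}. Our lower bound is
an instance of that method, with the prediction target as the auxiliary
variable.

\textbf{Bhattacharyya bounds.} Bounding the conditional entropy of a bit by a
Bhattacharyya coefficient is standard in coding theory
\citep[Proposition~11]{arikan}, and \citet{hassani} extend the comparison to all
binary linear codes. Young's upper bound and ours are both of this kind. We
write it in terms of the likelihood ratio, which handles random covariates at
no extra cost.

\section{Setup}
\label{sec:setup}

\subsection{The measure and the definition}

We use the framework of \citet{young}. A latent variable $J$ is drawn from a
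prior. Covariates $X_i$ are drawn from a law $\rho$, independently of each other
and of $J$. Given $J$ and the covariates, the labels
$Y_i\sim p(\cdot\mid X_i,J)$ and the target $Y_\star\sim p(\cdot\mid x_\star,J)$
are independent. The training set is $D_n=(X_i,Y_i)_{i\le n}$. Logarithms are
natural, $h$ is the binary entropy, and conditional entropies and informations
are averaged over the conditioning variable.

For data $W$ that is independent of $Y_\star$ given $J$, the aleatoric and
epistemic terms are
\begin{equation}
\label{eq:terms}
\begin{aligned}
\AU(W)&:=H(Y_\star\mid J,W)=H(Y_\star\mid J),\\
\EU(W)&:=I(J;Y_\star\mid W)=H(Y_\star\mid W)-H(Y_\star\mid J).
\end{aligned}
\end{equation}
We write $\AU(n)$ and $\EU(n)$ when $W=D_n$.

\begin{definition}[Acquisition]
A plan is a rule for gathering further observations, which may depend on those
already seen. Any private randomness of the plan is independent of the problem
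and is held fixed. For a class $\cA$ of plans that includes gathering nothing,
$\EU_\infty^{\cA}$ is the infimum of $\EU(W)$ over plans in $\cA$ and finite
budgets, where $W$ consists of $D_n$ and the gathered observations. The class
$\cA_\rho$ allows only further draws from $\rho$.
\end{definition}

The two statements at issue are the following.
\begin{itemize}
\item[(M)] The epistemic uncertainty is $\EU(n)$.
\item[(D)] The epistemic uncertainty is the part of the uncertainty that
unlimited draws from $\rho$ remove.
\end{itemize}
Together they require $\EU_\infty^{\cA_\rho}=0$ in every problem.

\subsection{Constructions}

In both constructions $J$ is a fair bit, covariates and labels lie in $\{0,1\}$,
the training law is $\rho=\delta_0$, and the query is $x_\star=1$. A
\emph{probe} is an observation at $X=1$.

\begin{definition}[Product construction]
The label at $X$ is $XJ$.
\end{definition}

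\begin{definition}[Young's two-region construction]
Fix $\varepsilon\in[0,\tfrac12)$. The label at $X=0$ is an independent fair
coin. The label at $X=1$ is $J$, flipped independently with probability
$\varepsilon$. Put
\[
\theta=1-2\varepsilon,\qquad
\rho_B=2\sqrt{\varepsilon(1-\varepsilon)},\qquad
c_\varepsilon=\log2-h(\varepsilon)>0,
\]
and note that $1-\theta^2=\rho_B^2$.
\end{definition}

\section{Two Outcomes Suffice}
\label{sec:two}

\begin{theorem}[Inconsistency]
\label{thm:two}
In the product construction, $\AU(n)=0$ and
$\EU(n)=\EU_\infty^{\cA_\rho}=\log2$ for every $n$, while
$\EU_\infty^{\cA'}=0$ for every class $\cA'$ that allows one probe. In
particular, no classification of predictive uncertainty satisfies both (M)
and~(D).
\end{theorem}

\begin{proof}
Since $Y_\star=J$, \eqref{eq:terms} reads $\AU(W)=0$ and $\EU(W)=H(J\mid W)$.
Draws from $\rho$ are the constant $(0,0)$ and leave this at $\log2$; a probe is
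$(1,J)$ and makes it $0$.
\end{proof}

This is Theorem~3 of \citet{young}. It also gives Corollary~1 there, the
trichotomy: the bit is not aleatoric, it survives all training data, and one
probe removes it. The probability space consists of the two values of $J$. No
smaller space can work, because on a single outcome every entropy is zero.

\section{Each Sample Removes a Bounded Fraction}
\label{sec:rates}

To treat training draws, probes and mixtures together, we let the $i$th sample
land at the query with its own probability $\eta_i$.

\begin{theorem}[Rates]
\label{thm:rates}
In the two-region construction, let the covariates $X_i\sim\Bern(\eta_i)$ be
independent of each other and of $J$, with arbitrary $\eta_i\in[0,1]$. Then
$\AU(n)=h(\varepsilon)$ for all $n$, $\EU(0)=c_\varepsilon$, and for $n\ge1$
\begin{equation}
\label{eq:step}
0\;\le\;\EU(n-1)-\EU(n)\;\le\;\eta_n\theta^2\,\EU(n-1).
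\end{equation}
Moreover, for $n\ge 0$,
\begin{equation}
\label{eq:rates}
c_\varepsilon\prod_{i=1}^n\bigl(1-\eta_i\theta^2\bigr)
\;\le\;\EU(n)\;\le\;
\prod_{i=1}^n\bigl(1-\eta_i(1-\rho_B)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
The target is a fair bit with $H(Y_\star\mid J)=h(\varepsilon)$, which gives
$\AU(n)$ and $\EU(0)$.

\emph{Lower bound.} Write $D=D_{n-1}$ and let $Y'$ be the label of a fresh
probe. The $n$th sample is a probe with probability $\eta_n$ and is otherwise
independent noise, so by \eqref{eq:terms}
\begin{equation}
\label{eq:drop}
\EU(n-1)-\EU(n)=I(X_n,Y_n;Y_\star\mid D)=\eta_n\,I(Y';Y_\star\mid D).
\end{equation}
If $J=1$ has probability $u$, then $Y'=1$ has probability
$v=\tfrac12+\theta(u-\tfrac12)$, which is at least as close to $\tfrac12$. Hence
$g(u)=\theta^2h(u)-h(v)$ is concave on $[0,1]$:
\[
g''(u)=\frac{\theta^2}{v(1-v)}-\frac{\theta^2}{u(1-u)}\le0
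\qquad(0<u<1).
\]
For $W=D$ and for $W=(D,Y_\star)$ we have
$\E\,g\bigl(\Prob(J=1\mid W)\bigr)=\theta^2H(J\mid W)-H(Y'\mid W)$. The first
posterior is a conditional expectation of the second, so by Jensen's inequality
the first value is at least the second. Subtracting gives
\[
I(Y';Y_\star\mid D)\le\theta^2I(J;Y_\star\mid D)=\theta^2\,\EU(n-1).
\]
With \eqref{eq:drop} this proves \eqref{eq:step}, and iteration gives the lower
bound.

\emph{Upper bound.} By Bayes' rule, the posterior probability of the true value
of $J$ is $1/(1+L)$, where
\[
L=\prod_{i=1}^n\frac{p(Y_i\mid X_i,1-J)}{p(Y_i\mid X_i,J)}
\]
and the denominators are almost surely positive. Given $J$ the factors are
independent, and the square root of the $i$th has mean
\[
1-\eta_i+\eta_i\sum_{y}\sqrt{p(y\mid1,0)\,p(y\mid1,1)}=1-\eta_i(1-\rho_B).
\]
Since $\log(1+s^2)=\int_0^s\frac{2t}{1+t^2}\,dt\le s$ for $s\ge0$,
\[
\EU(n)\le H(J\mid D_n)=\E\log(1+L)\le\E\sqrt L
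=\prod_{i=1}^n\bigl(1-\eta_i(1-\rho_B)\bigr).\qedhere
\]
\end{proof}

Young's statements about this construction correspond to three choices of the
sequence $(\eta_i)$.

\begin{corollary}[Non-partition, exchange rates and overlap]
\label{cor:all}
In the two-region construction, with the convention $0^0=1$:
\begin{enumerate}
\item[(i)] Under $\rho=\delta_0$, $\AU(n)=h(\varepsilon)$ and
$\EU(n)=\EU_\infty^{\cA_\rho}=c_\varepsilon$ for every $n$.
\item[(ii)] After any number of training draws and $k$ probes, the epistemic
term $\EU_k$ satisfies
\[
c_\varepsilon\,\rho_B^{2k}\le\EU_k\le\rho_B^{k}.
\]
\item[(iii)] Under the training law $(1-\eta)\delta_0+\eta\delta_1$, with
$\eta\in[0,1]$,
\[
c_\varepsilon(1-\eta\theta^2)^n\le\EU(n)\le\bigl(1-\eta(1-\rho_B)\bigr)^n .
\]
In particular, $\EU(n)\ge c_\varepsilon/2$ whenever $n\eta\theta^2\le\tfrac12$.
\end{enumerate}
\end{corollary}

\begin{proof}
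For (i), put $\eta_i=0$ in \eqref{eq:step}. A plan in $\cA_\rho$ with budget $k$
sees a function $W$ of $D_{n+k}$, so $\EU(W)\ge\EU(n+k)=c_\varepsilon$ by
\eqref{eq:terms}. For (ii), take $k$ of the $\eta_i$ equal to $1$ and the rest
equal to $0$ in \eqref{eq:rates}. For (iii), take $\eta_i=\eta$, and use
$(1-t)^n\ge1-nt$ for the last claim.
\end{proof}

At $\varepsilon=0$ we have $h(\varepsilon)=\rho_B=0$ and $c_\varepsilon=\log2$,
so (i), together with (ii) at $k=1$, is Theorem~1 of \citet{young}. For
$\varepsilon>0$, parts (i) and (ii) give Theorem~2 there and part (iii) gives
Corollary~2. In both, the original prefactor $c_\varepsilon/2$ has become
$c_\varepsilon$. It cannot be raised further, since the lower bounds are
equalities before any data is seen.

\begin{remark}[Monotonicity]
Inequality \eqref{eq:step} says that samples never increase the epistemic term.
This is compatible with the strict increase that \citet[Corollary~3]{young}
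obtains for a Gaussian process. In that example the target remains correlated
with the training labels given $J$, so the conditional independence behind
\eqref{eq:terms} does not hold.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The two simplifications differ in size. The original proof of the qualitative
result was already a few lines long, and the saving there is modest. Its one
substantive step was to show that the training data is independent of the
latent and the target, and constant data makes that step unnecessary. The larger
saving is in the quantitative result, where the following steps are replaced.

\begin{center}
\small
\begin{tabular}{@{}p{0.16\linewidth}p{0.45\linewidth}p{0.31\linewidth}@{}}
\toprule
Claim & \citet{young} & Theorem~\ref{thm:rates}\\
\midrule
Lower bound & Chord bound on the entropy, passage to the testing error,
Cauchy--Schwarz on minimum and maximum likelihoods, tensorization &
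Jensen's inequality for one sample\\[3pt]
Upper bound & $h(u)\le2\sqrt{u(1-u)}$, cancellation of the mixture law,
tensorization & $\log(1+L)\le\sqrt L$, independence\\[3pt]
No decay at $\eta=0$ & Separate independence argument & Substitution\\[3pt]
Partial overlap & An appendix reducing to the number of probes and averaging
with the binomial generating function & Substitution\\
\bottomrule
\end{tabular}
\end{center}

The detour through the testing error is where the factor of two was lost.
Working with the epistemic term throughout avoids the loss, and it yields the
per-sample bound \eqref{eq:step}, which bounds on a whole batch do not imply.

The scope of the conclusion is unchanged. It concerns (D) read as a statement
about draws from the training law, and Corollary~\ref{cor:all}(iii) shows that
in this construction any positive overlap restores reducibility in the limit.
The gap between the upper and lower exponents is the same as in \citet{young}.
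That paper's separate results on the value of an observation, on ensembles and
on testing are not treated here.

\end{document}
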